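# A Sharp Threshold for Optimizing Data Mixtures via Domain Reweighting in Bayesian Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The data mixture for a large training run is usually chosen from a much smaller pilot. Function-fitting methods justify this by rank invariance or by scaling laws. Direct optimization of the domain weights has been reported to need neither assumption and to use less data. We determine when this is possible in Bayesian linear regression with Gaussian features, noise variance $\sigma^2$, and $K$ domains with arbitrary covariances of trace at most one. The task is to find a mixture that, with $\gamma N$ examples, comes within a small fixed $\varepsilon$ of the validation loss of the best mixture with $N$ examples. For $K$ between a constant and $N^{1/500}$, we prove a sharp threshold at $\gamma^\star=1+1/\sigma^2$.

For $\gamma\ge\gamma^\star$, a polynomial-time algorithm that feeds its weights back into the sampler succeeds with $O(N(\log\log K)^2/\log^2N)$ pilot examples. This is optimal up to the factor $(\log\log K)^2$. For every $1\le\gamma<\gamma^\star$, the optimal pilot size is $\Theta(KN/\log^2N)$, and the problem is NP-hard even when the covariances are known. Without sampling feedback, as in loss reweighting of a fixed sample, the optimal pilot size is $\Theta(KN/\log^2N)$ for every $\gamma\ge1$.

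## 1 Introduction

Choosing the proportions of web text, code and other domains is a central decision in pre-training. The target run is too expensive to repeat, so the decision rests on a pilot. Function-fitting methods such as RegMix (Liu et al., 2024) and AutoScale (Kang et al., 2024) carry pilot measurements to the target scale by assuming stable rankings or a parametric law.

A second approach optimizes the weights directly (Xie et al., 2023; Fan et al., 2024). Yuan et al. (2026) show by experiment that both function-fitting assumptions can fail. Their Bayesian reweighting method, ByDoRe, is reported to avoid these assumptions at about one percent of the cost of RegMix. Their ablation also finds that the weights should control which data are *read*: reweighting the losses of uniformly sampled data converges more slowly. Their theorems concern stationary points of the pilot objective, and do not bound the quality of the mixture at the target scale.

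This leaves a basic question open. Can direct optimization find a globally competitive mixture for a much larger run, with no scaling assumption, and without paying for each domain separately?

We answer it for Bayesian linear regression with Gaussian features. The dimension is unrestricted, and the covariances need not commute or follow any decay law. The answer depends on a *budget factor* $\gamma$: the selected mixture receives $\gamma N$ examples and competes with the best mixture at $N$. The critical factor $\gamma^\star=1+1/\sigma^2$ is the largest possible ratio of initial loss to irreducible loss.

**Table 1.** Worst-case cost of mixture search, for small fixed accuracy and $K_0\le K\le N^{1/500}$.

| Sampling | Budget factor | Pilot examples | Computation |
|---|---|---|---|
| With feedback | $\gamma\ge\gamma^\star$ | $N/\log^2N$, up to a factor $O((\log\log K)^2)$ | Polynomial |
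| With feedback | $1\le\gamma<\gamma^\star$ | $\Theta(KN/\log^2N)$ | NP-hard |
| Fixed in advance | any $\gamma\ge1$ | $\Theta(KN/\log^2N)$ | NP-hard if $\gamma<\gamma^\star$ |

In the range of Table 1, we make three contributions.

(1) We give a reweighting algorithm whose last iterate yields a mixture that is competitive at factor $\gamma^\star$. Its pilot is a vanishing fraction of the target run, even for polynomially many domains. Its weights travel a bounded total distance.

(2) We prove that $\gamma^\star$ is the exact threshold for both data and computation. Any smaller factor makes the data cost linear in $K$ and the problem NP-hard.

(3) We prove that sampling feedback is necessary for the saving. No reweighting of a sample fixed in advance can replace it.

## 2 Methods

### 2.1 Preliminaries

**Problem Setup.** There are training domains $1,\dots,K$ and a validation domain $0$. Domain $j$ has an unknown covariance $\Sigma_j\succeq0$ on $\mathbb R^d$ with $\operatorname{tr}\Sigma_j\le1$. It produces examples
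$$x\sim\mathcal N(0,\Sigma_j),\qquad y=\langle\theta,x\rangle+\mathcal N(0,\sigma^2),$$
where $\theta\sim\mathcal N(0,I)$ is shared by all domains.

The learner predicts with the posterior mean. After $n_k$ examples from each domain $k$, its posterior covariance and its expected excess loss on domain $j$ are
$$A_{\mathbf n}=\Big(I+\sigma^{-2}\sum_i x_ix_i^\top\Big)^{-1},\qquad R_j(\mathbf n)=\mathbb E\operatorname{tr}(\Sigma_jA_{\mathbf n}).$$
Each $R_j$ lies in $[0,1]$ and is nonincreasing in every $n_k$. For a mixture $\mathbf w\in\Delta^{K-1}$, put $\mathcal L_N(\mathbf w)=R_0(\lfloor N\mathbf w\rfloor)$. We call $\hat{\mathbf w}$ **$(\gamma,\varepsilon)$-good** if
$$\mathcal L_{\gamma N}(\hat{\mathbf w})\le\min_{\mathbf w}\mathcal L_N(\mathbf w)+\varepsilon .$$

**Mixture Search.** A search knows $N,K,d,\sigma$. It receives a validation set of any prescribed size between $\lceil\sqrt N\rceil$ and $N/\log^3N$. It then draws training examples one at a time from domains of its choice, and outputs a mixture. The target run uses fresh data.

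A search is *passive* if the number of examples from each domain is fixed, possibly at random, before it sees any data. This includes every form of loss reweighting under uniform sampling.

Let $n_{\rm ad}$ be the least cap on the number of training examples under which some search outputs a good mixture with probability at least $2/3$, on every instance in every dimension. Define $n_{\rm pas}$ likewise for passive searches.

**Notation.** We write $m=\lceil\sqrt N\rceil$, $M=N/\sigma^2$ and $\Sigma_{\mathbf s}=\sum_{k\ge1}s_k\Sigma_k$. Logarithms are natural. The parameters $\sigma,\gamma,\varepsilon$ are fixed, constants may depend on them, and $N$ is sufficiently large.

### 2.2 Effective Sample Size Framework

Define
$$f_j(\mathbf s)=\operatorname{tr}\Sigma_j(I+\Sigma_{\mathbf s})^{-1}.$$
Appendix A shows that $R_j(\mathbf n)$ is close to $f_j(\mathbf s)$ when all $n_k$ are large, where the *effective sample sizes* $\mathbf s=\mathbf s(\mathbf n)$ solve
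$$s_k=\frac{n_k}{\sigma^2+f_k(\mathbf s)}.\tag{1}$$
Thus each example is discounted by the final loss on its own domain, which lies between $\sigma^2$ and $\sigma^2+1$. Replacing that loss by $\sigma^2$ gives the convex function
$$g(\mathbf w)=f_0(M\mathbf w).$$
Operator convexity of the inverse gives
$$\mathcal L_N(\mathbf w)\ge g(\mathbf w)\quad\text{for every }\mathbf w.\tag{2}$$
Our algorithm minimizes $g$ and then uses (1) to convert effective sizes into actual sizes.

### 2.3 Formulation of the Hypergradient

Put $X=M\Sigma_{\mathbf w}$ and $A=(I+X)^{-1}$. The negative gradient of $g$ has entries
$$G^\star_k=M\operatorname{tr}(\Sigma_0A\Sigma_kA).$$
A pilot does not see $A$, so we extrapolate it from smaller scales. For a tolerance $\delta$, set
$$J=\Big\lfloor\frac{\log N}{100}\Big\rfloor,\qquad\tau=\frac{\log^2(2/\delta)}{J^2},\qquad\tau_i=\frac{\tau i^2}{J^2}\quad(1\le i\le J),$$
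$$c_i=(-1)^{J-i}\binom Ji\binom{J+i}i\frac{\tau_i}{(1-\tau_i)\Theta},\qquad\Theta=\cosh\Big(2\sum_{l=1}^J\operatorname{artanh}\sqrt{\tau_l}\Big).$$
Define
$$\Phi=\sum_{i=1}^Jc_i(I+\tau_iX)^{-1},\qquad G_k=M\operatorname{tr}(\Sigma_0\Phi\Sigma_k\Phi).\tag{3}$$
Appendix B constructs finite-difference estimates $\hat G_k$ of $G_k$, and estimates $\tilde f_j\in[0,1]$ of $f_j$. They use $O(\tau Mw_k+m)$ examples from domain $k$.

### 2.4 Learning Algorithm

Let $\eta=c_\sigma\varepsilon$ for a sufficiently small constant $c_\sigma\le1/2$, and set
$$H=\frac{\log K+3/\eta}{\eta},\quad\delta=\frac\eta{10H},\quad\omega=\frac{e^{-4/\eta}}K,\quad h=\frac{\delta\omega^2}2,\quad T=\lceil H/h\rceil .$$

**Algorithm 1: Domain reweighting with sampling feedback**

1. Start from the uniform mixture $\mathbf w^0$.
2. For $t=0,\dots,T-1$:
   - Extend each domain's stored sample to the size that $\mathbf w^t$ requires, and compute $\hat G$ at $\mathbf w^t$.
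   - Set $a_k=(\hat G_k-\langle\hat G,\mathbf w^t\rangle-\eta)_+$ and $\bar a=\langle\mathbf a,\mathbf w^t\rangle$.
   - Set $w^{t+1}_k=w^t_k\,(1+h(a_k-\bar a))$.
3. Set $n_k=Mw_k^T\,(\sigma^2+\tilde f_k(M\mathbf w^T))$.
4. Output $\hat{\mathbf w}=\mathbf n/\sum_kn_k$ and $\hat\gamma=\sum_kn_k/N$.

The algorithm stops early if it would exceed the sample or time bound below.

### 2.5 Theoretical Guarantees

All three theorems concern the model of Section 2.1, with $\gamma^\star=1+1/\sigma^2$.

**Theorem 2.1 (Global Guarantee for Reweighting).** *Fix $\sigma>0$ and $\varepsilon\in(0,1)$. Let $N$ be large and $16\le K\le N^{1/500}$. Algorithm 1 draws at most*
$$C\,\frac{N(\log\log K)^2}{\log^2N}$$
*training examples and uses $\operatorname{poly}(N,d)$ arithmetic operations. With probability at least $1-1/N$:*

1. *$1\le\hat\gamma\le\gamma^\star$, and $\hat{\mathbf w}$ is $(\gamma,\varepsilon)$-good for every $\gamma\ge\hat\gamma$.*
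2. *$\hat\gamma\le\varepsilon+\sigma^{-2}\sum_k\hat w_k\big(\sigma^2+R_k(\lfloor\hat\gamma N\hat{\mathbf w}\rfloor)\big)$.*
3. *$\sum_t\|\mathbf w^{t+1}-\mathbf w^t\|_1\le4/\eta$.*

By part 2, the budget factor on a given instance is at most the final model's expected loss on its training mixture, divided by the irreducible loss, plus $\varepsilon$.

**Theorem 2.2 (Threshold for Data).** *Fix $\sigma>0$ and $\gamma\ge1$. There are $\varepsilon_0>0$ and $K_0$ such that the following hold for each fixed $\varepsilon\in(0,\varepsilon_0]$, all large $N$, and all $K_0\le K\le N^{1/500}$.*

*(a) If $\gamma<\gamma^\star$, then $n_{\rm ad}=\Theta(KN/\log^2N)$.*

*(b) If $\gamma\ge\gamma^\star$, then $cN/\log^2N\le n_{\rm ad}\le CN(\log\log K)^2/\log^2N$.*

*(c) In both cases, $n_{\rm pas}=\Theta(KN/\log^2N)$.*

**Theorem 2.3 (Threshold for Computation).** *Fix rational $\sigma^2>0$ and rational $1\le\gamma<\gamma^\star$. For some $\varepsilon_0>0$, it is NP-hard to compute a $(\gamma,\varepsilon_0)$-good mixture. This holds even if the covariances are diagonal and given explicitly, $N$ is given in unary, and $K\le N^{1/500}$.*

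The proofs are in Appendices A–E.

## 3 Mechanisms and Scope

This section explains the results informally.

**Source of the Threshold.** A domain may contain features that are irrelevant to validation. They act as extra label noise until they are learned. Whether the target run learns them changes the value of an example by a factor of up to $\gamma^\star$. The algorithm concedes this factor. To recover any part of it, a search must inspect the domains one by one. When domains share irrelevant features, it must also choose which of these to learn, and that choice is combinatorial.

**Role of Sampling Feedback.** The hypergradient scores a low-weight domain from very few of its examples. Since examples are reused, the pilot size is governed by $\tau M\sum_k\max_tw_k^t$. The margin $\eta$ in the update makes weight move only in exchange for a decrease in $g$, up to extrapolation error. This keeps $\sum_k\max_tw_k^t$ bounded. The error accumulates over a horizon of order $\log K$, which accounts for the factor $(\log\log K)^2$.

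**Need for Regular Features.** Theorem 2.1 cannot hold for all bounded features. Take $d=1$ and let the validation feature be $1$. Let one unknown domain emit the feature $1$ with probability $1/N$, and let all other training features be $0$. A search with $o(KN)$ examples then usually sees only zeros.

## 4 Related Work

**Domain Weighting.** Das et al. (2026) analyze the lookahead horizon in bilevel data mixing, assuming that the objective is convex in the weights. Thudi et al. (2025) obtain a convex problem for sufficiently expressive model classes. Wu et al. (2026) characterize minimax and ridge risk under data mixtures with a shared parameter. The preprint arXiv:2511.06913 compares sampling weights and loss weights within a training run. Our question is the cost of *finding* the weights.

The function $g$ is a Bayesian A-optimal design criterion. Integral versions of A-optimal design are known to be hard (Nikolov et al., 2019). Theorem 2.3 instead concerns continuous weights, with far more examples than domains.

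**Extrapolation from Small Samples.** Orlitsky et al. (2016) extrapolate species counts by a logarithmic factor. Raghunathan et al. (2017) treat several populations and budget allocation, with each population extrapolated by a logarithmic factor from its own pilot. Kong and Valiant (2017, 2018) estimate spectra and learnability from sublinear samples. The preprint arXiv:2612.50236 gives stability exponents for extrapolating a population ridge curve.

The factor $\log^2N$ in our bounds belongs to this line of work and already arises for one domain. Our contribution is the dependence on $K$, on $\gamma$ and on feedback.

**Adaptive Sampling and Tools.** The closest precedent for saving a factor $K$ by adaptive sampling is multi-distribution learning (Blum et al., 2017; Haghtalab et al., 2022). Zhang et al. (2024) reuse samples and control $\sum_k\max_tw_k^t$, an idea we adopt. Their objective is worst-domain risk, and no larger run is being planned.

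Thresholded multiplicative updates are familiar from Young (2001). Equations like (1) are standard deterministic equivalents (Benaych-Georges and Couillet, 2016; Cheng and Montanari, 2024), and we prove the version we need. Our lower bound uses Chebyshev moment matching as in Wu and Yang (2019), together with the usual second-moment calculation for spiked covariances. The hardness reduction follows the multi-prover idea of Feige (1998).

## 5 Conclusion

In Gaussian Bayesian linear regression, direct optimization finds a competitive mixture from a vanishing fraction of the target data, without rank invariance or a scaling law. Its cost is nearly independent of the number of domains. In the worst case, this requires both sampling feedback and a budget factor of at least $1+1/\sigma^2$.

The results are asymptotic, and the exponent $1/500$ is not optimized. They do not analyze ByDoRe itself, neural networks, or transfer across model sizes. Whether the factor $(\log\log K)^2$ is necessary remains open.

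## Overview of Appendices

- **Appendix A** justifies the effective sample sizes.
- **Appendix B** constructs the pilot estimates.
- **Appendix C** proves Theorem 2.1 and the upper bounds in Theorem 2.2.
- **Appendix D** proves the lower bounds in Theorem 2.2.
- **Appendix E** proves Theorem 2.3.

Auxiliary symbols are local to each proof. In Appendices A and B, the constants $c,C$ depend only on $\sigma$.

## A Detailed Derivation of the Effective Sample Sizes

### A.1 Preliminaries

We write $v$ for the noise variance in the definition of $A_{\mathbf n}$, and use $v\in\{\sigma^2,2\}$. For positive vectors, let
$$\operatorname{dist}(\mathbf s,\mathbf s')=\max_k|\log(s_k/s'_k)|.$$
If this distance is $\varrho$, then $I+\Sigma_{\mathbf s}$ and $I+\Sigma_{\mathbf s'}$ agree within a factor $e^\varrho$ in the positive semidefinite order. So do $f_j(\mathbf s)$ and $f_j(\mathbf s')$. Since $f_j\le1$,
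$$|f_j(\mathbf s)-f_j(\mathbf s')|\le\varrho,\qquad\Big|\log\frac{v+f_j(\mathbf s)}{v+f_j(\mathbf s')}\Big|\le\frac\varrho{v+1}.\tag{4}$$
Hence $\Psi_{\mathbf n}(\mathbf s)_k=n_k/(v+f_k(\mathbf s))$ is a contraction with ratio $1/(v+1)$. Its unique fixed point $\mathbf s(\mathbf n)$ satisfies
$$\begin{aligned}\operatorname{dist}(\mathbf s,\mathbf s(\mathbf n))&\le(1+1/v)\operatorname{dist}(\mathbf s,\Psi_{\mathbf n}(\mathbf s)),\\ \operatorname{dist}(\mathbf s(\mathbf n),\mathbf s(\mathbf n'))&\le(1+1/v)\operatorname{dist}(\mathbf n,\mathbf n').\end{aligned}\tag{5}$$

We use Gaussian concentration for Lipschitz functions and two standard bounds for an $l\times r$ standard Gaussian matrix $Z$ (see Davidson and Szarek, 2001):
$$\Pr(\sigma_{\min}(Z)\le\sqrt l-\sqrt r-t)\le e^{-t^2/2},\qquad\mathbb E\|Z\Lambda^{1/2}\|\le\sqrt{l\|\Lambda\|}+\sqrt{\operatorname{tr}\Lambda}.$$
For a standard Gaussian vector $z$, we also use $\mathbb E\langle Uz,Vz\rangle^2\le3\|U\|_F^2\|V\|_F^2$.

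### A.2 Approximation of the Risk

**Lemma A.1.** *Suppose $K\le N^{1/8}$ and all $n_k\ge m$. For each $0\le j\le K$,*
$$|R_j(\mathbf n)-f_j(\mathbf s(\mathbf n))|\le CN^{-1/8}.$$
*Moreover, $|\operatorname{tr}\Sigma_jA_{\mathbf n}-R_j(\mathbf n)|\le N^{-1/8}$ with probability at least $1-e^{-cN^{1/4}}$.*

*Proof.* Write $A=A_{\mathbf n}$ and $R_j=R_j(\mathbf n)$.

**Step 1: an operator bound.** Write $l$ examples from one domain as the rows of $Y=Z\Sigma^{1/2}$, in the eigenbasis of $\Sigma$. Let $\Lambda_1$ contain the eigenvalues above $4/l$, of which there are at most $l/4$. Let $\Lambda_2$ contain the rest, and split $Z=(Z_1,Z_2)$ accordingly. With probability at least $1-2e^{-l/32}$,
$$\sigma_{\min}(Z_1)\ge\sqrt l/4,\qquad\|Z_2\Lambda_2^{1/2}\|\le5.\tag{6}$$
Within Frobenius distance $\sqrt l/8$ of this event, the same bounds hold with $\sqrt l/8$ and $6$. There, every vector $u=(u_1,u_2)$ satisfies
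$$\tfrac{\sqrt l}8\|\Lambda_1^{1/2}u_1\|\le\|Yu\|+6\|u\|,\qquad l\,u_2^\top\Lambda_2u_2\le4\|u\|^2 .$$
Thus $l\Sigma\preceq C(I+Y^\top Y/v)$. Any posterior covariance $B$ that includes these examples then has
$$\kappa:=\|\Sigma^{1/2}B\Sigma^{1/2}\|\le C/l.$$
Since $\kappa\le1$ always, we also get $\mathbb E\kappa^2\le C/l^2$.

**Step 2: concentration.** View $F=\operatorname{tr}\Sigma_jA$ as a function of the standard Gaussian vectors $z_i$, where $x_i=\Sigma_{k(i)}^{1/2}z_i$. Then
$$\nabla_{z_i}F=-\tfrac2v\Sigma_{k(i)}^{1/2}A\Sigma_jAx_i.$$
Using $A(\sum_ix_ix_i^\top)A\preceq vA$ and $\operatorname{tr}\Sigma_jA\le1$ gives
$$\|\nabla F\|^2\le\tfrac4v\max_k\|\Sigma_k^{1/2}A\Sigma_k^{1/2}\|.$$
Let $\mathcal G$ be the event that (6) holds for the first $m$ examples of every domain. On $\mathcal G$, the function $F$ is $C/\sqrt m$-Lipschitz. For two points within distance $\sqrt m/8$, this follows from Step 1 along the segment. For other pairs, it follows from $0\le F\le1$.

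Extend $F|_{\mathcal G}$ to a $[0,1]$-valued function with the same Lipschitz constant. Gaussian concentration and $\Pr(\mathcal G^c)\le2Ke^{-m/32}$ give the second claim, and also $\operatorname{Var}F\le C/m$.

**Step 3: the mean.** Set $s_k=n_k/(v+R_k)$ and $\bar A=(I+\Sigma_{\mathbf s})^{-1}$. Then
$$A-\bar A=A\Big(\Sigma_{\mathbf s}-v^{-1}\sum_ix_ix_i^\top\Big)\bar A.$$
For domain $k$, pick one example $x=\Sigma_k^{1/2}z$. Let $B$ be the posterior covariance without it, and let $q=x^\top Bx$. The Sherman–Morrison formula gives
$$B-A=\frac{Bxx^\top B}{v+q},\qquad\frac{Ax}v=\frac{Bx}{v+q}.$$
Put $U=\Sigma_j^{1/2}\bar A\Sigma_k^{1/2}$, $V=\Sigma_j^{1/2}B\Sigma_k^{1/2}$ and $W=\Sigma_k^{1/2}B\Sigma_k^{1/2}$. Since $\mathbb E_z\langle Uz,Vz\rangle=\operatorname{tr}(\Sigma_jB\Sigma_k\bar A)$, exchangeability yields
$$R_j-f_j(\mathbf s)=\sum_ks_k\,\mathbb E\,\frac{\langle Uz,Vz\rangle(q-R_k)-\langle UWz,Vz\rangle}{v+q}.\tag{7}$$
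With $\kappa=\|W\|$, we have $\|U\|_F^2\le1/s_k$ and $\|V\|_F^2,\|W\|_F^2\le\kappa$. Also
$$q-R_k=(z^\top Wz-\operatorname{tr}W)+\frac{\|Wz\|^2}{v+q}+(\operatorname{tr}\Sigma_kA-R_k).$$
By Steps 1 and 2, this has $L^2$ norm at most $C/\sqrt m$.

By Cauchy–Schwarz and $s_k\le n_k/v$, the $k$th term of (7) is at most
$$C\sqrt{s_k\,\mathbb E\kappa/m}+C\sqrt{s_k}\,\mathbb E\kappa^{3/2}\le C/\sqrt m$$
in absolute value. So $|R_j-f_j(\mathbf s)|\le CK/\sqrt m\le CN^{-1/8}$ for all $j$. This gives $\operatorname{dist}(\mathbf s,\Psi_{\mathbf n}(\mathbf s))\le CN^{-1/8}$, and (4) and (5) finish the proof. ∎

## B Detailed Derivation of the Pilot Estimates

### B.1 Estimates at the Pilot Scale

A *stream* is an i.i.d. sequence of features from one domain. Each domain, including domain $0$, also supplies $m$ held-out features that are independent of the streams.

**Lemma B.1.** *Suppose $K\le N^{1/8}$. There are polynomial-time estimates $\hat f_j(\mathbf s)$ that use only the held-out features and the first $4s_k$ entries of stream $k$. With probability at least $1-e^{-cN^{1/4}}$,*
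$$|\hat f_j(\mathbf s)-f_j(\mathbf s)|\le CN^{-1/8}\quad\text{for all }j\text{ and all }\mathbf s\in[m,N^{3/2}]^K .$$

*Proof.* Take $v=2$, and form $A_{\mathbf n}$ from the first $n_k$ entries of each stream. Let $\hat R_j(\mathbf n)$ be the held-out average of $x^\top A_{\mathbf n}x$ on domain $j$, clipped to $[0,1]$.

Given $A_{\mathbf n}$, each summand is a weighted sum of $\chi^2_1$ variables with total weight at most one. Apply Bernstein's inequality and Lemma A.1, with a union bound over $j$ and $\mathbf n\in\{m,\dots,N^2\}^K$. With the stated probability, all these pairs satisfy
$$|\hat R_j(\mathbf n)-f_j(\mathbf s(\mathbf n))|\le CN^{-1/8}.$$

Given $\mathbf s$, start at $\mathbf n=\lceil2\mathbf s\rceil$ and iterate $n_k^+=\lceil s_k(2+\hat R_k(\mathbf n))\rceil$. The real vector $n_k^\circ=s_k(2+f_k(\mathbf s))$ has $\mathbf s(\mathbf n^\circ)=\mathbf s$. By (4) and (5),
$$\operatorname{dist}(\mathbf n^+,\mathbf n^\circ)\le\tfrac13\cdot\tfrac32\operatorname{dist}(\mathbf n,\mathbf n^\circ)+CN^{-1/8}.$$
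After $\lceil\log_2N\rceil$ iterations, return $\hat f_j(\mathbf s)=\hat R_j(\mathbf n)$. ∎

### B.2 Extrapolation

From now on, $\log^{-2}N\le\delta\le1/2$. For large $N$, this gives $\tau\le1/4$ and $\tau_1\ge J^{-4}$.

**Lemma B.2.** *We have $\sum_i|c_i|\le6^J$, and for all $x\ge0$,*
$$\Big|\sum_i\frac{c_i}{1+\tau_ix}-\frac1{1+x}\Big|\le\frac\delta{1+x}.$$

*Proof.* We use a Chebyshev–Markov rational function. Let
$$b(z)=\prod_i\frac{1+\sqrt{\tau_i}\,z}{1-\sqrt{\tau_i}\,z}.$$
The even function $(b(z)+b(-z))/2$ is a rational function $E(x)$ of $x=-z^2$. It is bounded at infinity and has simple poles at the points $-1/\tau_i$.

For $x\ge0$, the number $z$ is imaginary, so $|E(x)|\le1$. Also
$$E(-1)=\Theta\ge\tfrac12e^{J\sqrt\tau}=1/\delta.$$
Therefore $\varphi(x)=(1-E(x)/\Theta)/(1+x)$ is within $\delta/(1+x)$ of $1/(1+x)$.

The function $\varphi$ has no pole at $-1$ and vanishes at infinity, so it is a linear combination of the functions $1/(1+\tau_ix)$. Its coefficients are the $c_i$, because
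$$\lim_{x\to-1/\tau_i}(1+\tau_ix)E(x)=2\prod_{l\ne i}\frac{i+l}{i-l}=(-1)^{J-i}\binom Ji\binom{J+i}i .$$
Finally, $\sum_i|c_i|\le\sum_i\binom Ji2^{J+i}\le6^J$. ∎

### B.3 Finite Difference Approximation

**Lemma B.3.** *Keep three streams for each training domain. There are polynomial-time estimates that, at $\mathbf s$, use only the held-out features and the first $4\tau s_k$ entries of each stream of domain $k$. With probability at least $1-1/N$, the following hold for all $\mathbf s\in[N^{0.99},2M]^K$.*

1. *$|\tilde f_j(\mathbf s)-f_j(\mathbf s)|\le2\delta$ for all $j$.*
2. *$|\hat G_k-G_k|\le\delta$ for all $k$, where $G_k$ is given by (3) with $X=\Sigma_{\mathbf s}$.*
3. *Put $\tilde n_k(\mathbf s)=s_k(\sigma^2+\tilde f_k(\mathbf s))$. If an integer vector $\mathbf n$ has $\operatorname{dist}(\mathbf n,\tilde{\mathbf n}(\mathbf s))\le\varrho\le1$, then $|R_j(\mathbf n)-f_j(\mathbf s)|\le C(\delta+\varrho)$ for all $j$.*

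*Proof.* Let $\tilde f_j(\mathbf s)$ be $\sum_ic_i\hat f_j(\tau_i\mathbf s)$, clipped to $[0,1]$. Since $36^J\le N^{0.036}$, Lemmas B.1 and B.2 give part 1.

For $v=\sigma^2$, the vector with entries $s_k(\sigma^2+f_k(\mathbf s))$ has effective sizes exactly $\mathbf s$. So part 3 follows from part 1, Lemma A.1, (4) and (5).

For part 2, fix $k$ and build a Gaussian system on $\mathbb R^d\oplus\mathbb R^d$ with $2K+1$ training domains:

- $K$ domains have features $(x,0)$, taken from the first streams.
- $K$ domains have features $(0,x)$, taken from the second streams.
- One probe domain has features $(x,x)/\sqrt2$, taken from the third stream of domain $k$. Its covariance $\Pi$ satisfies $\Pi\preceq\operatorname{diag}(\Sigma_k,\Sigma_k)$.

Use the validation features $(x,\pm x)/\sqrt2$, with covariances $V^\pm$. All traces are at most one. Apply Lemma B.1 to these $2K$ systems, one for each $k$ and sign, and to the original system. The total failure probability is at most $1/N$.

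For $i,l\le J$, give the three groups the effective sizes $\tau_i\mathbf s$, $\tau_l\mathbf s$ and $\xi=N^{-1/16}\tau_1s_k$. These lie in the range of Lemma B.1. Put $A_i=(I+\tau_iX)^{-1}$ and $D=\operatorname{diag}(A_i,A_l)$. Then $\|\xi D^{1/2}\Pi D^{1/2}\|\le N^{-1/16}$, so the two validation values are
$$f^\pm=\operatorname{tr}V^\pm(D^{-1}+\xi\Pi)^{-1}=\operatorname{tr}V^\pm D-\xi\operatorname{tr}V^\pm D\Pi D+O(N^{-1/8}).$$
The matrix $V^+-V^-$ has zero diagonal blocks and off-diagonal blocks $\Sigma_0$. Hence
$$f^--f^+=\xi\operatorname{tr}(\Sigma_0A_i\Sigma_kA_l)+O(N^{-1/8}).$$
Define
$$\hat G_k=\frac M\xi\sum_{i,l}c_ic_l\,(\hat f^-_{il}-\hat f^+_{il}).$$
Its error is at most $C\,36^JN^{-1/8}M/\xi\le CN^{-0.016}J^4\le\delta$. ∎

These guarantees are uniform in $\mathbf s$. The algorithm may therefore choose its queries adaptively and reuse all examples.

## C Detailed Proof of the Upper Bounds

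We work on the event of Lemma B.3.

### C.1 Two Properties of the Hypergradient

An individual $\hat G_k$ need not be close to $G_k^\star$. The next two properties suffice.

**Lemma C.1.** *If $\mathbf w\in\Delta^{K-1}$ and $\min_kw_k\ge\omega$, then*
$$\sum_kw_k|\hat G_k-G_k^\star|\le2\delta,\tag{8}$$
$$g(\mathbf w)-g(\mathbf u)\le\langle\hat G,\mathbf u-\mathbf w\rangle+3\delta\quad\text{for all }\mathbf u\in\Delta^{K-1}.\tag{9}$$

*Proof.* Since $M\omega\ge N^{0.99}$, Lemma B.3 applies at $\mathbf s=M\mathbf w$. Put
$$p_k=\|\Sigma_0^{1/2}\Phi(Mw_k\Sigma_k)^{1/2}\|_F,$$
and define $p_k^\star$ with $A$ in place of $\Phi$. Then $p_k^2=w_kG_k$ and $(p_k^\star)^2=w_kG_k^\star$. By Lemma B.2 and $x/(1+x)^2\le1/4$,
$$\|\mathbf p^\star\|^2=\langle G^\star,\mathbf w\rangle\le\tfrac14,\qquad\|\mathbf p-\mathbf p^\star\|^2\le\operatorname{tr}\Sigma_0(\Phi-A)X(\Phi-A)\le\tfrac{\delta^2}4.$$
Cauchy–Schwarz gives $\sum_kw_k|G_k-G_k^\star|\le\delta$, and (8) follows.

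For $Y\succ0$, expanding $(\Phi-Y^{-1})Y(\Phi-Y^{-1})\succeq0$ gives $Y^{-1}\succeq2\Phi-\Phi Y\Phi$. Take $Y=I+M\Sigma_{\mathbf u}$, and note that
$$2\Phi-\Phi(I+X)\Phi=A-(\Phi-A)^2(I+X)\succeq A-\delta^2I.$$
Taking the trace against $\Sigma_0$ gives $g(\mathbf u)\ge g(\mathbf w)-\delta^2-\langle G,\mathbf u-\mathbf w\rangle$. Replacing $G$ by $\hat G$ costs at most $2\delta$. ∎

### C.2 Proof of Theorem 2.1

**One step.** Suppose the current mixture $\mathbf w$ has $\min_kw_k\ge\omega$. We have $G^\star\ge0$ and $\langle G^\star,\mathbf w\rangle\le1/4$. By (8),
$$\langle\hat G,\mathbf w\rangle\ge-\eta,\qquad\sum_kw_k|\hat G_k|\le\tfrac12.$$
Thus $a_k\le|\hat G_k|\le1/\omega$ and $\bar a\le1/2$. Each weight changes by a relative amount at most $\varrho=h/\omega\le1/2$, and $2\varrho^2=h\delta$. In particular, the next iterate $\mathbf w^+$ lies in the simplex.

Put $D_k=G_k^\star-\langle G^\star,\mathbf w\rangle\ge-1/4$, and define $\hat D_k$ likewise from $\hat G$. By (8), $\sum_kw_k|\hat D_k-D_k|\le4\delta$. We claim that
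$$a_kD_k\ge\eta a_k-|\hat D_k-D_k|.\tag{10}$$
This is clear if $a_k=0$ or $D_k\ge\eta$. Otherwise $a_k=\hat D_k-\eta\le\hat D_k-D_k$ and $0<\eta-D_k\le1$, which gives (10).

The matrix $E=A^{1/2}(M\Sigma_{\mathbf w^+}-X)A^{1/2}$ has norm at most $\varrho$, so $(I+E)^{-1}\preceq I-E+2E^2$. Together with (10), this yields
$$g(\mathbf w^+)\le g(\mathbf w)-h\sum_kw_ka_kD_k+h\delta\le g(\mathbf w)-h\eta\bar a+5h\delta.\tag{11}$$

**Total movement.** Our parameters satisfy $5h\delta T\le\eta$. Suppose all entries of $\mathbf w^0,\dots,\mathbf w^t$ are at least $\omega$. Summing (11) and using $0\le g\le1$ gives
$$h\sum_{r\le t}\bar a^r\le2/\eta.\tag{12}$$
Since $w_k^{r+1}\ge w_k^re^{-2h\bar a^r}$, we get $w_k^{t+1}\ge e^{-4/\eta}/K=\omega$. By induction, (11) and (12) hold throughout the run.

In one step, the weights increase by a total of at most $h\bar a$. This proves part 3 of the theorem, and also
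$$\sum_k\max_tw_k^t\le1+2/\eta.\tag{13}$$

**Last iterate.** From $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, and from $w_k^T\le1$,
$$h\sum_{t<T}a_k^t\le\log K+2/\eta+T\varrho^2\le\log K+3/\eta\le\eta hT.$$
Let $\mathbf u$ minimize $g$. Then some $t$ has $\langle\mathbf a^t,\mathbf u\rangle\le\eta$. At that time,
$$\langle\hat G,\mathbf u-\mathbf w^t\rangle\le\langle\mathbf a^t,\mathbf u\rangle+\eta\le2\eta,$$
so (9) gives $g(\mathbf w^t)\le g(\mathbf u)+3\eta$. By (11), all later steps together add at most $\eta$. With (2),
$$g(\mathbf w^T)\le\min_{\mathbf w}\mathcal L_N(\mathbf w)+4\eta .$$

**Output.** We have $\hat\gamma N\hat{\mathbf w}=\tilde{\mathbf n}(M\mathbf w^T)$ and
$$\hat\gamma=1+\sigma^{-2}\sum_kw_k^T\tilde f_k\in[1,\gamma^\star].$$
Lemma B.3(3) gives $\mathcal L_{\hat\gamma N}(\hat{\mathbf w})\le g(\mathbf w^T)+C\delta$, where $C$ depends only on $\sigma$. For small $c_\sigma$, part 1 follows by monotonicity.

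Since $\hat w_k\propto w_k^T(\sigma^2+\tilde f_k)$, Cauchy–Schwarz gives $\sigma^2\hat\gamma\le\sum_k\hat w_k(\sigma^2+\tilde f_k)$. Parts 1 and 3 of Lemma B.3 now give part 2 of the theorem.

**Cost.** By (13), the algorithm draws at most $12\tau M(1+2/\eta)+Km$ training examples. Since $1/\delta=O(\log K)$, we have $\tau=O((\log\log K)^2/\log^2N)$. The term $Km$ is negligible. There are $T=O(K^2\log^2K)$ steps, each of polynomial cost. ∎

### C.3 Upper Bounds in Theorem 2.2

Theorem 2.1 gives the upper bound in (b). For (a) and (c), it suffices to give a passive search with $\gamma=1$.

Take $\delta$ to be a small multiple of $\varepsilon$. Draw the $O(\tau M+m)=O(N/\log^2N)$ examples per domain that Lemma B.3 needs for its whole range. Among integer vectors $\mathbf s$ in that range with
$$\sum_k\tilde n_k(\mathbf s)\le(1+C_1\delta)N,$$
choose one that minimizes $\tilde f_0(\mathbf s)$. Output $\hat{\mathbf w}\propto\tilde{\mathbf n}(\mathbf s)$.

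Given any $\mathbf w$, put $\mathbf n'=\lfloor N\mathbf w\rfloor+\lceil\delta N/K\rceil\mathbf 1$ and $\mathbf s'=\lceil\mathbf s(\mathbf n')\rceil$. By (1), (4) and Lemma B.3(1), this vector is feasible if $C_1=C_1(\sigma)$ is large enough. By monotonicity and Lemma A.1, $f_0(\mathbf s')\le\mathcal L_N(\mathbf w)+o(1)$. So the chosen vector has $f_0(\mathbf s)\le\min\mathcal L_N+5\delta$.

Finally, $N\hat{\mathbf w}\ge\tilde{\mathbf n}(\mathbf s)/(1+C_1\delta)$. Monotonicity and Lemma B.3(3) give $\mathcal L_N(\hat{\mathbf w})\le f_0(\mathbf s)+C\delta$. ∎

## D Detailed Proof of the Data Lower Bounds

### D.1 Two Domains That a Pilot Cannot Distinguish

For a covariance $\Gamma$, write $\psi_\Gamma(s)=\operatorname{tr}\Gamma(I+s\Gamma)^{-1}$.

**Lemma D.1.** *Fix $\delta\in(0,1/10)$ and $\Lambda>0$. There is $c>0$ such that, for large $N$ and $p=\lfloor cN/\log^2N\rfloor$, there are two laws for an $N^2\times N^2$ covariance $\Gamma$, called slow and fast, with these properties.*

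1. *Under both laws, $\operatorname{tr}\Gamma\le1-\delta$.*
2. *A slow $\Gamma$ has $\psi_\Gamma(s)\ge1-5\delta$ for $0\le s\le N^{3/2}$.*
3. *A fast $\Gamma$ has $|\psi_\Gamma(s)-(1+\Lambda s/N)^{-1}|\le5\delta$ for all $s\ge0$.*
4. *The two marginal laws of $p$ samples from $\mathcal N(0,\Gamma)$ are within $1/100$ in total variation.*

*Proof.* Set
$$b=\frac\delta{4p},\qquad a=\frac\Lambda{Nb},\qquad u_*=\frac1{N^2b},\qquad r=\lceil9\log N\rceil.$$
Choose $c$ so small that $3r\sqrt a\le\delta$. Then $0<u_*<a<1/2$.

**Step 1: moment matching.** Let $\mathcal T(u)=T_r\big(\frac{1+a-2u}{1-a}\big)$, where $T_r$ is the Chebyshev polynomial. Choose $a=x_0<\dots<x_r=1$ with $\mathcal T(x_j)=(-1)^j$. Let $\ell_j$ be the value at $u_*$ of the $j$th Lagrange basis polynomial for these nodes.

The sign of $\ell_j$ is $(-1)^j$. Also $\ell_0\ge1$, $\sum_j\ell_j=1$, and
$$\sum_j|\ell_j|=\mathcal T(u_*)\le\cosh(2r\operatorname{artanh}\sqrt a)\le e^\delta.$$
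Let $P$ put mass $1$ at $u_*$ and mass $|\ell_j|$ at $x_j$ for odd $j$. Let $Q$ put mass $\ell_j$ at $x_j$ for even $j$. Both have total mass $(1+\mathcal T(u_*))/2$, and we normalize them to probability measures. Their moments agree through degree $r$, and
$$P(\{u_*\})\ge1-\delta,\qquad Q(\{a\})\ge1-\delta.\tag{14}$$

**Step 2: random spectra.** Put $\mu(du)=(1-3\delta)P(du)/(bu)$, and define $\nu$ from $Q$ in the same way. Each has mass at most $N^2$.

The slow spectrum consists of $4p$ copies of $b$ and, for each atom $u$, an independent $\operatorname{Poisson}(\mu(\{u\}))$ number of copies of $bu$. The fast spectrum uses $\nu$. In the slow case,
$$\mathbb E\psi_\Gamma(s)=\frac\delta{1+sb}+(1-3\delta)\int\frac{P(du)}{1+sbu},$$
and the fast case has $Q$ in place of $P$. Summing the standard deviations of the Poisson counts gives
$$\mathbb E\sup_{s\ge0}|\psi_\Gamma(s)-\mathbb E\psi_\Gamma(s)|\le\sqrt{b(r+2)}=o(N^{-1/4}).$$
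Condition on this supremum being at most $N^{-1/4}$, an event of probability $1-o(1)$. Properties 1–3 then follow from (14).

All listed eigenvalues are at least $N^{-2}$, so there are at most $N^2$ of them. Pad with zeros and apply a uniformly random rotation.

**Step 3: reduction to one eigenvalue.** By rotation invariance, it suffices to compare the Gram matrices of the $p$ samples. We may also remove the conditioning, at a cost of $o(1)$.

Let $g,g_1,g_2,\dots$ be independent standard Gaussian vectors in $\mathbb R^p$. The Gram matrix divided by $b$ is distributed as
$$W+\sum_{i>4p}u_ig_ig_i^\top,\qquad W=\sum_{i\le4p}g_ig_i^\top,$$
where the $u_i$ are the Poisson points. Let $\mathcal W_u$ be the law of $W+ugg^\top$.

Let $\varsigma$ be $\mu-\nu$ plus the atom at $0$ that makes its total mass zero. It annihilates all polynomials of degree at most $r$, and $\|\varsigma\|\le4N^2$ in total variation norm.

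Let $Y_t$ be the normalized Gram matrix for the intensity $t\mu+(1-t)\nu$. For $Z\sim\operatorname{Poisson}(\lambda)$, we have $\frac d{d\lambda}\mathbb EF(Z)=\mathbb E[F(Z+1)-F(Z)]$. So for any measurable set $\mathcal S$,
$$\Big|\frac d{dt}\Pr(Y_t\in\mathcal S)\Big|=\Big|\int\Pr(Y_t+ugg^\top\in\mathcal S)\,d\varsigma(u)\Big|\le\Big\|\int\mathcal W_u\,d\varsigma(u)\Big\|.\tag{15}$$
The last step conditions on the Poisson part of $Y_t$.

**Step 4: a second-moment bound.** The law $\mathcal W_u$ is that of the Gram matrix of $p$ samples from $\mathcal N(0,I-(1-u)ee^\top)$, where $e$ is a uniform unit vector in $\mathbb R^{4p+1}$. For $u>0$, let $L_u$ be the likelihood ratio of these samples against standard Gaussian samples, averaged over $e$.

Let $e'$ be an independent copy of $e$. Gaussian integration gives
$$\mathbb E L_uL_{u'}=\mathbb E\big(1-(1-u)(1-u')\langle e,e'\rangle^2\big)^{-p/2}=\sum_{j\ge0}\beta_j(1-u)^j(1-u')^j,$$
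where, in rising factorials,
$$\beta_j=\frac{(p/2)_j}{j!}\cdot\frac{(1/2)_j}{(2p+1/2)_j}\le\frac{(p/2)_j}{(2p)_j}.$$
Gauss's summation formula states that $\sum_{j\ge0}(x)_j/(y)_j=(y-1)/(y-x-1)$ for $y>x+1>1$. Since $r\le p$,
$$\sum_{j\ge r}\beta_j\le2^{-r}\,\frac{2p+r-1}{3p/2-1}\le3\cdot2^{-r}.$$
By data processing and Cauchy–Schwarz,
$$\Big\|\int\mathcal W_u\,d\varsigma\Big\|^2\le\sum_j\beta_j\Big(\int(1-u)^jd\varsigma\Big)^2\le48N^42^{-r}=o(1).$$
To justify the first inequality for the atom at $0$, move that atom to $u>0$ and let $u\downarrow0$. The series converges by domination, and the norm is lower semicontinuous under weak convergence.

Integrating (15) over $t\in[0,1]$ proves property 4. ∎

### D.2 Locating the Fast Domain

Suppose $K'$ of the domains are *active*, and each has its own matrix $\Gamma_k$. Suppose an example from active domain $k$ can be generated from one sample of $\mathcal N(0,\Gamma_k)$. Suppose a validation example needs at most one sample for each $k$, and nothing else depends on the $\Gamma_k$.

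Under $\mathsf H_0$, the $\Gamma_k$ are independent and slow. Under $\mathsf H_k$, the matrix $\Gamma_k$ is fast instead.

**Lemma D.2.** *Let $\alpha>0$ and $K'\ge2/\alpha$. Suppose that under $\mathsf H_0$ a search draws at most $pK'/200$ examples from active domains in expectation. Then $\Pr_{\mathsf H_k}(\hat w_k\le\alpha)>1/3$ for some active $k$.*

*Proof.* Let $\mathcal E_k$ be the event that the search draws at most $p/2$ examples from domain $k$ and outputs $\hat w_k\le\alpha$. At most $1/\alpha\le K'/2$ weights exceed $\alpha$. By Markov's inequality, $\Pr_{\mathsf H_0}(\mathcal E_k)\ge0.49$ for some $k$.

The validation set has size at most $p/2$, and labels can be simulated from features. So $\mathcal E_k$ depends on $\Gamma_k$ through at most $p$ samples. Lemma D.1 gives $\Pr_{\mathsf H_k}(\mathcal E_k)\ge0.48$. ∎

We also use the following consequence of monotonicity and Lemma A.1. For every mixture $\mathbf w$,
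$$\mathcal L_{\gamma N}(\mathbf w)\ge f_0(\mathbf s(\mathbf n))-o(1),\qquad\mathbf n=\lfloor\gamma N\mathbf w\rfloor+m\mathbf 1.\tag{16}$$
Here $\sum_kn_k\le\gamma N+o(N)$.

### D.3 Lower Bound in Theorem 2.2(a)

Let $\gamma<\gamma^\star$, so that $\gamma/(\sigma^2+1)<1/\sigma^2$. Choose $\delta\in(0,1/10)$ so small that
$$z_1:=\frac{\gamma\delta}{\sigma^2}+\frac\gamma{\sigma^2+1-5\delta}<z_2:=\frac1{\sigma^2+7\delta}.$$
Take $\Lambda=(\sigma^2+1)/\delta$, $\alpha=\delta$ and $K'=K\ge2/\delta$.

Use one shared block of dimension $N$ and $K$ orthogonal private blocks. Let $\Sigma_0=I/N$ on the shared block. Let $\Sigma_k$ equal $\delta I/N$ on the shared block and $\Gamma_k$ on private block $k$. With $S=\sum_ks_k$,
$$f_0(\mathbf s)=\frac1{1+\delta S/N},\qquad f_k(\mathbf s)=\delta f_0(\mathbf s)+\psi_{\Gamma_k}(s_k).$$

Under $\mathsf H_k$, first train on $N$ examples of domain $k$ alone. Equation (1) gives $s_k\ge N/(\sigma^2+1)$. Hence $f_k\le7\delta$, and so $s_k\ge z_2N$. Lemma A.1, applied to this one domain, gives
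$$\min\mathcal L_N\le(1+\delta z_2)^{-1}+o(1).$$

Now suppose $\hat w_k\le\delta$, and take $\mathbf n$ as in (16). Every slow domain $l$ has $f_l\ge1-5\delta$, so (1) gives $S\le z_1N+o(N)$. Thus
$$\mathcal L_{\gamma N}(\hat{\mathbf w})\ge(1+\delta z_1)^{-1}-o(1).$$
Such a mixture is not good when $\varepsilon$ is at most half the difference of these two constants. Lemma D.2 therefore gives $n_{\rm ad}>pK/200$. ∎

### D.4 Lower Bounds in Theorem 2.2(b) and (c)

Let $\gamma\ge1$ be arbitrary, and take
$$\alpha=\frac1{2\gamma\gamma^\star},\qquad K'=\lceil2/\alpha\rceil,\qquad\delta=\frac1{200K'},\qquad\Lambda=\sigma^2+1 .$$
Give each of $K'$ active domains the covariance $\Gamma_k$ on its own block, and give the other domains covariance zero. Let $\Sigma_0=\frac1{K'}\bigoplus_k\Gamma_k$. The validation loss is then the average of $K'$ one-domain losses.

Apply Lemma A.1 and (16) to each block. Up to $o(1)$:

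- A slow block has loss in $[1-5\delta,1]$ for any sample size up to $\gamma N$.
- With $N$ examples, the fast block has $\Lambda s/N\ge1$, so its loss is at most $1/2+5\delta$.
- With at most $\alpha\gamma N$ examples, the fast block has $\Lambda s/N\le1/2$, so its loss is at least $2/3-5\delta$.

Under $\mathsf H_k$, a mixture with $\hat w_k\le\alpha$ therefore satisfies
$$\mathcal L_{\gamma N}(\hat{\mathbf w})-\min\mathcal L_N\ge\frac1{6K'}-15\delta-o(1)>\frac1{12K'}.$$
For $\varepsilon\le1/(12K')$ and $K\ge K'$, Lemma D.2 gives $n_{\rm ad}>pK'/200$. This proves (b).

For a passive search with at most $n$ examples, make the $K'$ domains with the smallest expected sample sizes active. Together they receive at most $nK'/K$ examples in expectation. Lemma D.2 gives $n>pK/200$, which proves (c). ∎

## E Detailed Proof of the Hardness Theorem

We use the following form of Label Cover hardness (Arora et al., 1998; Raz, 1998; see Feige, 1998, for regularity).

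**Label Cover.** *For every $\xi>0$ there are finite alphabets $\mathcal A_U,\mathcal A_V$ for which the following problem is NP-hard. The input is a biregular bipartite graph on $U\cup V$, with a map $\pi_{uv}:\mathcal A_V\to\mathcal A_U$ on each edge. A labeling satisfies $uv$ if $\pi_{uv}$ sends the label of $v$ to the label of $u$. The task is to distinguish instances where some labeling satisfies all edges from those where every labeling satisfies at most a fraction $\xi$.*

**Construction.** Fix a large integer $q$, and put $\delta=1/q$. A *star* is a tuple $e=(u;v_1,\dots,v_q)$ in which each $v_i$ is a neighbor of $u$. Let $\mathcal H$ be the set of stars. In a uniformly random star, each $v_i$ is uniform on $V$.

Create one domain for each star and each choice of labels $b_1,\dots,b_q$ whose images $\pi_{uv_i}(b_i)$ all agree. Choose a sufficiently large, polynomially bounded $N\ge K^{500}$ divisible by $q^3|V||\mathcal H|$. Use disjoint coordinate blocks of two kinds:

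- Each star has a *signal block* of dimension $N/|\mathcal H|$.
- Each triple $\beta=(i,v,b)\in[q]\times V\times\mathcal A_V$ has a *nuisance block* of dimension $N/(q^3|V|)$.

Let $\Sigma_0=I/N$ on the signal blocks. A domain spreads trace $\delta$ uniformly over the signal block of its star, and trace $(1-\delta)/q$ uniformly over each of its blocks $(i,v_i,b_i)$. All covariances are diagonal with trace one.

Let $S_e$ and $S_\beta$ be the sums of $s_k$ over the domains that use the block $e$ or $\beta$. Then
$$f_0=\frac1{|\mathcal H|}\sum_e\frac1{1+\delta|\mathcal H|S_e/N},$$
and a domain $k$ on the star $e$ has
$$f_k=\frac\delta{1+\delta|\mathcal H|S_e/N}+\frac{1-\delta}q\sum_{\beta\text{ used by }k}\frac1{1+(1-\delta)|V|S_\beta/(\delta^2N)}.$$

**Completeness.** A labeling that satisfies all edges selects one domain for each star. Give each selected domain $N/|\mathcal H|$ examples. By (1), every nuisance block in use has
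$$S_\beta\ge\frac N{|V|(\sigma^2+1)}.$$
Hence $f_k\le\delta+\delta^2(\sigma^2+1)\le2\delta$ for large $q$. Using (1) again, and applying Lemma A.1 to the selected domains,
$$\min\mathcal L_N\le r_{\rm yes}+o(1),\qquad r_{\rm yes}=\Big(1+\frac\delta{\sigma^2+2\delta}\Big)^{-1}.$$

**Soundness.** Suppose every labeling satisfies at most a fraction $\xi$ of the edges. Take any mixture, and let $\mathbf s=\mathbf s(\mathbf n)$ with $\mathbf n$ as in (16).

Call a nuisance block *learned* if $S_\beta\ge\delta^3N/|V|$. Let $B_i(v)$ be the set of labels $b$ for which $(i,v,b)$ is learned. For each $i$,
$$\sum_{v,b}S_{(i,v,b)}=\sum_ks_k\le2\gamma N/\sigma^2.$$
So the average size of $B_i(v)$ over $v$ is at most $2\gamma/(\sigma^2\delta^3)$.

Call a star *lucky* if one of its domains uses two learned blocks. Fix $i\ne j$ and a size bound $\ell$. Let $\rho$ be the fraction of stars for which $B_i(v_i)$ and $B_j(v_j)$ both have size at most $\ell$ and their projections to $u$ intersect.

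Label each $v$ with a random element of $B_i(v)$. Label each $u$ by choosing a random neighbor $v'$ and projecting a random element of $B_j(v')$. Use arbitrary labels when a set is empty. This satisfies an expected fraction at least $\rho/\ell^2$ of the edges, so $\rho\le\ell^2\xi$.

By Markov's inequality and a union bound, the fraction of lucky stars is at most
$$\frac{2\gamma q}{\sigma^2\delta^3\ell}+q^2\ell^2\xi.$$
Choose the constant $\ell$, and then $\xi$, so that this is at most $\delta^2$.

Every domain on an unlucky star has $f_k\ge(1-\delta)^2/(1+\delta)\ge1-3\delta$. By (1),
$$\sum_{e\text{ unlucky}}S_e\le\frac{\gamma N+o(N)}{\sigma^2+1-3\delta}.$$
Setting $S_e=0$ for the lucky stars increases the formula for $f_0$ by at most $\delta^2$. Jensen's inequality then gives
$$f_0(\mathbf s(\mathbf n))\ge r_{\rm no}-o(1),\qquad r_{\rm no}=\Big(1+\frac{\delta\gamma}{\sigma^2+1-3\delta}\Big)^{-1}-\delta^2 .$$

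**Conclusion of the reduction.** We have
$$r_{\rm no}-r_{\rm yes}=\delta\Big(\frac1{\sigma^2}-\frac\gamma{\sigma^2+1}\Big)+O(\delta^2).$$
Since $\gamma<\gamma^\star$, this is positive for large $q$. Set $\varepsilon_0=(r_{\rm no}-r_{\rm yes})/3$.

Given a $(\gamma,\varepsilon_0)$-good mixture, form $\mathbf n$ as in (16). Approximate $f_0(\mathbf s(\mathbf n))$ within $\varepsilon_0/2$ by iterating the contraction $\Psi_{\mathbf n}$, which takes polynomial time. In the satisfiable case, (16) shows that this value is at most $r_{\rm yes}+\varepsilon_0+o(1)$. In the other case it is at least $r_{\rm yes}+3\varepsilon_0-o(1)$. This decides the Label Cover instance and proves Theorem 2.3. ∎
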